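# Iteration Complexity of LDPC Row Layered Decoders Near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations a row layered sum-product decoder needs near capacity when the base graph and the order of the layers can both be chosen freely. The setting is density evolution for unpunctured protograph low-density parity-check (LDPC) codes that are eventually decodable and have design rate within $\varepsilon$ of capacity. Each iteration updates every row once. The order may change between iterations, but may not depend on the channel output. On the binary erasure channel, we prove that any fixed reduction of the bit error rate takes $\Omega(1/\varepsilon)$ iterations, and that this order is attained. The constant is independent of the base graph, its degrees and the layer orders. On every other binary-input memoryless symmetric channel with capacity in $(0,1)$, including the Gaussian channel, we prove a bound $\Omega(\varepsilon^{-\gamma})$ for each $\gamma<1/7$, with the same uniformity. The proof follows a weighted flux of message improvements, which contracts as it propagates and can be replenished only at a cost in rate.

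## I. Introduction

Practical LDPC decoders commonly process the row blocks of the parity-check matrix one after another [1], [2]. For unstructured ensembles, and under some assumptions, this halves the number of iterations of the flooding schedule [3]. For structured codes, the order of the layers is an additional design parameter. Farsiabi and Banihashemi [4] showed that it changes the growth rate of messages inside a trapping set, and they lowered the error floor substantially by optimizing it. In their experiments, the order had little effect on the waterfall. This leaves open how much a joint design of the base graph and the layer order could gain there.

The benchmark is a conjecture of Khandekar and McEliece [5], according to which iterative decoding at gap $\varepsilon$ to capacity takes on the order of $1/\varepsilon$ iterations. Sason and Wiechman [6] proved such a lower bound on the binary erasure channel (BEC). Their LDPC result assumes flooding, an ensemble specified by a pair of degree distributions, and a nonvanishing fraction of degree-two variable nodes. They expected the scaling to persist under other efficient schedules [6, Discussion 1].

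Other related work addresses different resources. The number of edges per bit must be $\Omega(\log(1/\varepsilon))$ [7], and much finer degree bounds are now known for unstructured ensembles [8]. Bounds on the size of the decoding neighborhood [9] apply to general graphs, but give only logarithmic bounds on the number of iterations.

The argument of [6] measures the area between two scalar transfer curves. A protograph has no such pair of curves, since different parts of it can be decoded at different times, as in spatial coupling [10]. Layered decoding also does not reduce to flooding. One layered iteration can carry information through every row of the base matrix, and the number of rows is unbounded.

In this paper, we give a lower bound that is uniform over base graphs and layer orders. We consider density evolution (DE) on unpunctured, eventually decodable base graphs within $\varepsilon$ of capacity, under any predetermined sequence of layer orders. Theorem 1 shows that a fixed reduction of the bit error rate (BER) requires

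- $\Omega(1/\varepsilon)$ iterations on the BEC, which is the optimal order;
- $\Omega(\varepsilon^{-\gamma})$ iterations, for each $\gamma<1/7$, on any other binary-input memoryless symmetric (BMS) channel with capacity in $(0,1)$.

The first statement confirms the expectation of [6] for row layered decoding, with no condition on the degrees. We are not aware of a published polynomial bound for arbitrary base graphs, even under flooding.

The proof has two parts. First, an entropy count shows that near capacity two inputs of a node seldom improve together. This is in the spirit of the area theorem [11] and of potential functions [12], [8]. Second, an improvement that travels alone loses a fixed fraction of a suitable weight at every variable node, however much it branches. This step is inspired by the influence inequalities of Moore and Shannon [13] and Boppana [14]. As in the state-space model of [4], we separate contributions of the current iteration from those of the previous one.

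Section II contains preliminaries. Sections III and IV carry out the two parts of the proof. Section V derives the lower bound and its tightness on the BEC, and Section VI concludes.

## II. Preliminaries

### A. Notations and message densities

Let $W$ be a BMS channel with capacity $C\in(0,1)$. A *density* is the log-likelihood ratio distribution of a BMS channel. For a density, let $X$ be the posterior mean of a uniform $\pm1$ input, and put
$$M_r=\mathbb E X^{2r},\quad k=M_1,\quad u=1-k,\quad Z=\mathbb E\sqrt{1-X^2},\quad P_{\rm e}=\tfrac12(1-\mathbb E|X|).$$
The conditional entropy in bits is $H$. The operations of the sum-product algorithm (SPA) at variable nodes (VNs) and check nodes (CNs) are $\circledast$ and $\boxplus$. We write $\mathsf a\preceq\mathsf a'$ if $\mathsf a$ is degraded with respect to $\mathsf a'$.

We use the following standard facts [15, Ch. 4]. Both operations preserve $\preceq$. The parameter $Z$ is multiplicative under $\circledast$, and each $M_r$ is multiplicative under $\boxplus$. If $\mathsf a\preceq\mathsf a'$, the posterior means can be coupled so that $\mathbb E[X'\mid X]=X$. Finally,
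$$H(\mathsf a\circledast\mathsf b)=\sum_{r\ge1}h_r\,(1-M_r(\mathsf a))(1-M_r(\mathsf b)),\qquad h_r=\frac1{2r(2r-1)\ln2},\tag{1}$$
where $\sum_rh_r=1$.

The next lemma is proved in the appendix.

**Lemma 1.** Let $\mathsf a\preceq\mathsf a'$ and $\mathsf b$ be densities. Put $\Delta k=k(\mathsf a')-k(\mathsf a)$ and $\Delta Z=Z(\mathsf a)-Z(\mathsf a')$. Then:

(a) $Z^2\le u$, and $\tfrac12\Delta k\le\Delta Z\le4(\Delta k)^{1/4}k(\mathsf a')^{3/4}$.

(b) $Z(\mathsf a\boxplus\mathsf b)-Z(\mathsf a'\boxplus\mathsf b)\le k(\mathsf b)\,\Delta Z$.

(c) $u(\mathsf a\circledast\mathsf b)\ge u(\mathsf a)u(\mathsf b)$, and $k/u$ is superadditive under $\circledast$.

(d) $k(\mathsf a'\circledast\mathsf b)-k(\mathsf a\circledast\mathsf b)\ge u(\mathsf b)^2\Delta k$.

Put $p=u(W)\in(0,1)$. Let $\nu=1$ if $W$ is a BEC, and $\nu=2$ otherwise. On the BEC, every message density has $Z=u$. In both cases, therefore, message densities satisfy
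$$Z^\nu\le u,\qquad(\Delta Z)^{\nu^2}\le256\,\Delta k.\tag{2}$$

### B. Base graphs and row layered schedules

A base graph has $n$ VNs and $m$ CNs, with no parallel edges and no isolated CNs. Every VN is transmitted over $W$.

In DE, each edge $e$ stores a CN to VN density $\mathsf y_e$, which initially carries no information. The VN to CN density $\mathsf x_e$ is the $\circledast$-product of $W$ and the densities stored on the other edges of its VN. The posterior density $\mathsf z_v$ of a VN $v$ is the corresponding product over all its edges. The BER is $\frac1n\sum_vP_{\rm e}(\mathsf z_v)$.

To *update* a CN is to replace $\mathsf y_e$, on each of its edges, by the $\boxplus$-product of the densities $\mathsf x_{e'}$ on its other edges. We then also say that these edges are updated. An *iteration* updates every CN once, in some *layer order*. A *schedule* is a finite sequence of layer orders. For a given schedule, DE is exact on lifts of sufficiently large girth.

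By induction, all densities improve with time. Inserting extra updates, or using more recent inputs, can only improve them further. Our lower bound therefore also covers flooding, layers of several rows, and pipelined decoders that read outdated messages. A base graph with parallel edges can be replaced by a finite lift without them.

**Definition 1.** For $\varepsilon\in(0,1)$, a base graph is *$\varepsilon$-good* if $1-m/n\ge C-\varepsilon$ and some schedule achieves $\frac1n\sum_vH(\mathsf z_v)\le\varepsilon$.

The second condition holds whenever DE converges to perfect decoding.

**Example 1.** It matters that the orders are chosen in advance. Suppose that the peeling decoder recovers an erasure pattern on a Tanner graph. List the CNs in the order in which it uses them, followed by the unused CNs. A single iteration in this order recovers the pattern, however close the code is to capacity.

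### C. Parameters and an elementary inequality

Fix $s\in(0,1)$ and $\eta>0$ such that
$$\theta:=(1+\eta)^3p^s/s^2<1 .$$
This is possible for every $s$ sufficiently close to $1$. Put
$$q=\nu^2(1+s),\qquad(s',\sigma)=\begin{cases}(s,s),&\nu=1,\\(s^2,s^3),&\nu=2.\end{cases}$$
Choose $\kappa\ge1$ such that
$$(a+b)^q\le(1+\eta)a^q+\kappa b^q\qquad(a,b\ge0),\tag{3}$$
and a positive integer $J$ with $\theta\kappa^{1/J}<1$. The symbol $\lesssim$ hides constants that depend only on $W$, $s$ and $\eta$.

**Lemma 2.** Let $0<a\le1$, $w_1,\dots,w_d\in[0,1]$ and $S=\sum_j(1-w_j)/w_j$. Read $S/(1+S)$ as $1$ if $S=\infty$. Then
$$\sum_j(1-w_j)\prod_{l<j}w_l^a\le\frac1a,\tag{4}$$
$$\sum_j(1-w_j)\prod_{l\ne j}w_l^a\le\frac1a\cdot\frac S{1+S}\le\frac1a\Big(1-\prod_jw_j\Big).\tag{5}$$

*Proof.* By concavity, $1-w\le(1-w^a)/a$. After this substitution, the sum in (4) telescopes.

For (5), we may assume by continuity that all $w_j>0$. Put $S_j'=w_j^{-a}-1$ and $S'=\sum_jS_j'\le S$. Then
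$$\sum_j(1-w_j^a)\prod_{l\ne j}w_l^a=\frac{S'}{\prod_j(1+S_j')}\le\frac{S'}{1+S'}\le\frac S{1+S}.$$
The last inequality in (5) follows from $\prod_jw_j\le1/(1+S)$. ∎

## III. Simultaneous Improvements and the Gap to Capacity

Fix an $\varepsilon$-good base graph and any schedule. Let $\mathsf x_e^t$ and $\mathsf y_e^t$ be the densities read and sent on $e$ in iteration $t$. For $t=0$, both carry no information. Write
$$k_e^t=k(\mathsf x_e^t),\qquad u_e^t=1-k_e^t,\qquad y_e^t=k(\mathsf y_e^t),\qquad K_c^t=\prod_{e\in c}k_e^t,$$
where $e\in c$ means that $e$ is an edge of the CN $c$. For $t\ge1$,
$$k_e^t\ge1-p,\qquad y_e^t=K_c^t/k_e^t,\qquad\sum_{e\in c}u_e^t\le\ln(1/K_c^t).\tag{6}$$

Let $\Delta k_e^t=k_e^t-k_e^{t-1}$ and $\Delta y_e^t=y_e^t-y_e^{t-1}$. Define
$$\pi_e^t=u_e^t\,\Delta y_e^t,\qquad\chi_e^t=\min\{1,\Delta k_e^t/u_e^t\},$$
with $\chi_e^t=1$ if $u_e^t=0$. Thus $\pi\chi=\min\{\pi,\Delta y\,\Delta k\}$. On the BEC, $\pi_e^t$ is the probability that the VN is recovered through $e$ in iteration $t$. The factor $\chi_e^t$ measures how much the opposite message improved in the same step.

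### A. Entropy count

Fix a CN $c$ and $r\ge1$. Let $\tau_e\in\{1,2,\dots,\infty\}$, $e\in c$, be independent, with $\Pr(\tau_e\le t)=M_r(\mathsf x_e^t)$ for every iteration $t$. Form a list consisting of the number $1$ and all the $\tau_e$. There is a *tie at $t$* if the largest entry equals $t$ and occurs at least twice. Let $\omega_c^t$ be the probability of this event for $r=1$. In particular, $\omega_c^1=K_c^1$.

**Lemma 3.** We have $n(1-C-\varepsilon)\le m\le2n$, and
$$\sum_{e,t}\pi_e^t\le m,\qquad\sum_{c,t}\omega_c^t\le3n\varepsilon .$$

*Proof.* Append the schedule of Definition 1. This can only increase the two sums. By monotonicity, the total decrease of $\sum_vH(\mathsf z_v)$ is now at least $n(1-C-\varepsilon)$. By (1), this decrease equals $\sum_c\sum_rh_rQ_{c,r}$, where
$$Q_{c,r}=\sum_{e\in c}\sum_t\big(M_r(\mathsf y_e^t)-M_r(\mathsf y_e^{t-1})\big)\big(1-M_r(\mathsf x_e^t)\big).$$
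The $(e,t)$ term is the probability that $\tau_e>t$ and that the largest of the other entries of the list equals $t$. These events are disjoint from each other and from all ties. Hence $Q_{c,r}\le1$, and
$$\sum_{e\in c}\sum_t\pi_e^t=Q_{c,1}\le1-\sum_t\omega_c^t.$$
It follows that $n(1-C-\varepsilon)\le m-h_1\sum_{c,t}\omega_c^t$. Now use $m\le n(1-C+\varepsilon)$ and $2/h_1<3$. ∎

### B. Improvements at a check node

For $t\ge2$ and $e\in c$, put $g_e=\Delta k_e^t/k_e^t$. Choose an edge $i$ that maximizes $g_e$, and call it the *leading edge* of $(c,t)$. Put
$$\zeta_c^t=1-\prod_{e\in c,\ e\ne i}(1-g_e),$$
and set $\zeta_c^1=0$.

**Lemma 4.** We have
$$\sum_{e,t}\pi_e^t(\chi_e^t)^s\lesssim n\varepsilon^s,\qquad\sum_{c,t}K_c^t(\zeta_c^t)^{1+s}\lesssim n\varepsilon^s .$$

*Proof.* For $t\ge2$, let $N$ count the successes in independent trials with probabilities $g_e$, $e\in c$. Conditioning on all $\tau_e\le t$ gives
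$$\omega_c^t=K_c^t\Pr(N\ge2),\quad K_c^{t-1}=K_c^t\Pr(N=0),\quad\sum_{e\in c}\Delta y_e^t\Delta k_e^t=K_c^t\,\mathbb E[N\mathbf 1_{N\ge2}].$$
Call $(c,t)$ *gradual* if $t\ge2$ and $\mathbb EN\le3$, and *abrupt* otherwise.

For a gradual pair, conditioning on the position of the second success gives $\mathbb E[N\mathbf 1_{N\ge2}]\le5\Pr(N\ge2)$. Hence $\sum_{e\in c}\pi_e^t\chi_e^t\le5\omega_c^t$. By Hölder's inequality and Lemma 3, gradual pairs contribute at most $m^{1-s}(15n\varepsilon)^s$ to the first sum.

For an abrupt pair, $\omega_c^t\ge K_c^t/4$. This is immediate for $t=1$. For $t\ge2$, Chebyshev's inequality gives $\Pr(N\le1)\le\mathbb EN/(\mathbb EN-1)^2\le3/4$. Also, by (6),
$$\sum_{e\in c}\pi_e^t\le\frac{K_c^t\ln(1/K_c^t)}{1-p}\lesssim(K_c^t)^s.$$
Since $\Pr(N=0)\le\exp(-\mathbb EN)$, the value $K_c^t$ grows by a factor of at least $\exp(3)$ from one abrupt iteration of $c$ to the next. Its value at the last one is at most $4\sum_t\omega_c^t$. Abrupt pairs thus contribute
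$$\lesssim\sum_c\Big(\sum_t\omega_c^t\Big)^s\le m^{1-s}(3n\varepsilon)^s.$$
This proves the first bound.

For the second, let $t\ge2$ and number the edges other than the leading edge $i$. Let $\phi_l$ be the probability that the first success among them occurs at $l$. Then $\zeta=\sum_l\phi_l$ and $\phi_l\le g_i$, so
$$\zeta^2\le g_i\zeta+2\sum_l\phi_l\Pr(\text{some success after }l)\le3\Pr(N\ge2).$$
Therefore $K_c^t\zeta^2\le3\omega_c^t$. Moreover, $K_c^t\zeta\le K_c^t-K_c^{t-1}$, and these differences sum to at most $m$. Apply Hölder's inequality to $K\zeta^{1+s}=(K\zeta)^{1-s}(K\zeta^2)^s$. ∎

### C. Improvements at a variable node

Let $y_l=k(\mathsf y_l)$ denote the current value on an edge $l$. For an edge $e$ of a VN, define
$$\bar u_e=p\prod_{l\ne e}(1-y_l),$$
where $l$ ranges over the edges of that VN. By Lemma 1(c), $\bar u_e\le u(\mathsf x_e)$, with equality on the BEC. Let $\bar u_e^t$ be the value when $e$ is updated in iteration $t$, and let $\bar u_e^0=p$. With $0/0=0$, put
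$$\bar\pi_e^t=\bar u_e^t\,\Delta y_e^t,\qquad\bar\chi_e^t=\begin{cases}(\bar u_e^{t-1}-\bar u_e^t)/\bar u_e^{t-1},&\nu=1,\\ \bar u_e^{t-1}-\bar u_e^t,&\nu=2.\end{cases}$$

**Lemma 5.** $\sum_{e,t}\bar\pi_e^t(\bar\chi_e^t)^{s'}\lesssim n\varepsilon^\sigma$.

*Proof.* If $\nu=1$, then $\bar\pi=\pi$ and $\bar\chi\le\chi$, so Lemma 4 applies.

Let $\nu=2$. Consider an update of another edge $l$ of the VN that occurs before the $t$th update of $e$ and after its previous update, if there is one. Put $\phi=p\prod_{l'\ne e,l}(1-y_{l'})$ at that moment, so that $\phi\ge\bar u_e^t$. This update lowers $\bar u_e$ by $\phi\,\Delta y_l$. By Lemma 1(c) and (d), it raises $k(\mathsf x_e)$ by at least $\phi^2\Delta y_l$.

Summing over these updates gives $\Delta k_e^t\ge\bar u_e^t\bar\chi_e^t$. Hence
$$\bar\pi\bar\chi\le\min\{\pi,\Delta y\,\Delta k\}=\pi\chi\le\pi\chi^s.$$
By Hölder's inequality and Lemmas 3 and 4, the sum is $\lesssim n^{1-s'}(n\varepsilon^s)^{s'}=n\varepsilon^\sigma$. ∎

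## IV. Propagation of Improvements in a Row Layered Decoder

Put $f(x)=x(1-x)^\nu$, and
$$\alpha_e^t=Z(\mathsf x_e^{t-1})-Z(\mathsf x_e^t),\qquad\beta_e^t=Z(\mathsf y_e^{t-1})-Z(\mathsf y_e^t).$$
The *fluxes* into and out of the CN along $e$ are
$$A_e^t=(\alpha_e^t)^qf(y_e^{t-1}),\qquad B_e^t=(\beta_e^t)^qf(k_e^t).$$
Each improvement is weighted by a function of the message in the opposite direction. These weights make the estimates below independent of the node degrees. Note that $A_e^1=0$.

### A. Flux through a check node

**Lemma 6.** For every CN $c$ and iteration $t$,
$$\sum_{e\in c}B_e^t-\frac{1+\eta}s\sum_{e\in c}A_e^t\lesssim K_c^t(\zeta_c^t)^{1+s}+\sum_{e\in c}\pi_e^t(\chi_e^t)^s .$$

*Proof.* Split $f(k_e^t)=k_e^{t-1}(u_e^t)^\nu+\Delta k_e^t(u_e^t)^\nu$. By (2), $\beta^q\le\beta^{\nu^2}\lesssim\Delta y$. The second part therefore contributes $\lesssim\pi\,\Delta k\le\pi\chi^s$ on each edge. The first part vanishes for $t=1$, so let $t\ge2$.

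Change the input on the leading edge $i$ first, and the other inputs afterwards. Write $\beta_j^t=\beta_j'+\beta_j''$ for the two resulting decreases of $Z$ on the output $j$. By (3), it suffices to estimate them separately.

We have $\beta_i'=0$. For $j\ne i$, Lemma 1(b) gives $\beta_j'\le\alpha_i^t\prod_{l\ne i,j}k_l^{t-1}$. Since $q\ge1+s$ and $u_j^t\le u_j^{t-1}\le1-y_i^{t-1}$, inequality (5) yields
$$\sum_j(\beta_j')^qk_j^{t-1}(u_j^t)^\nu\le(\alpha_i^t)^q\,y_i^{t-1}(1-y_i^{t-1})^{\nu-1}\sum_{j\ne i}u_j^{t-1}\prod_{l\ne i,j}(k_l^{t-1})^s\le\frac{A_i^t}s .$$

The second change raises the parameter $k$ of each output by at most $K_c^t\zeta_c^t/(1-p)$. By (2) and (6),
$$\sum_j(\beta_j'')^qk_j^{t-1}(u_j^t)^\nu\lesssim(K_c^t\zeta_c^t)^{1+s}\ln(1/K_c^t)\lesssim K_c^t(\zeta_c^t)^{1+s}.\qquad∎$$

### B. Flux through a variable node

**Lemma 7.** Consider the update of $e$ in iteration $t$. For each other edge $j$ of its VN, let $a_j$ be the resulting decrease of $Z(\mathsf x_j)$. Then
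$$\sum_{j\ne e}a_j^qf(y_j)\le\frac{p^s}s\,B_e^t .$$

*Proof.* We have $a_j=\beta_e^tZ(W)\prod_{l\ne e,j}Z(\mathsf y_l)$. By (2), $Z^q\le u^{\nu+s}$, and hence
$$a_j^qf(y_j)\le(\beta_e^t)^q(\bar u_e^t)^\nu\,p^s\,y_j\prod_{l\ne e,j}(1-y_l)^s.$$
Sum over $j$ using (5), with $S=\sum_{j\ne e}y_j/(1-y_j)$. Lemma 1(c) gives $S/(1+S)\le k_e^t$ and $\bar u_e^t\le u_e^t$. ∎

### C. Accumulation of improvements

Between two updates of a CN, each of its inputs may collect many improvements. To treat the posterior in the same way, give every VN $v$ a dummy edge $0$ that is never updated. Thus $y_0=0$ and $\mathsf x_0=\mathsf z_v$.

List the updates of the edges of $v$ in time order. A *run for $j$* is a block of consecutive entries in which $j$ does not occur and no edge occurs twice. Suppose that the $i$th update of a run lowers $Z(\mathsf x_j)$ by $a_i$ and $\bar u_j$ by $b_i$. Its *collision term* is
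$$b_i(b_1+\dots+b_{i-1})^s .$$

**Lemma 8.** For every run,
$$\Big(\sum_ia_i\Big)^q-(1+\eta)\sum_ia_i^q\lesssim\sum_ib_i(b_1+\dots+b_{i-1})^s .$$

*Proof.* We first show that every run satisfies
$$\Big(\sum_ia_i\Big)^{\nu^2}\lesssim\sum_ib_i.\tag{7}$$
On the BEC, $a_i=b_i$. Otherwise, label the edges of the run by their positions, and let $y_i^+$ be the new value on edge $i$. Put $\phi_i=p\prod_{l\ne i,j}(1-y_l)$ at the time of its update, with the product over all other edges of $v$. Then $b_i=\phi_i\Delta y_i$, and Lemma 1(a) gives
$$a_i\le4(\Delta y_i)^{1/4}(y_i^+)^{3/4}\phi_i^{1/2}=4\,b_i^{1/4}\big(y_i^+\phi_i^{1/3}\big)^{3/4}.$$
No edge is repeated, so $\phi_i\le\prod_{l<i}(1-y_l^+)$. By (4), $\sum_iy_i^+\phi_i^{1/3}\le3$. Hölder's inequality now proves (7).

Choose an index $i^*$ such that $b_<=\sum_{i<i^*}b_i$ and $b_>=\sum_{i>i^*}b_i$ are both at most half of $\sum_ib_i$. Apply (3), and then (7) to the runs before and after $i^*$. This gives
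$$\Big(\sum_ia_i\Big)^q-(1+\eta)a_{i^*}^q\lesssim b_<^{1+s}+b_>^{1+s}.$$
The collision terms with $i\ge i^*$ sum to at least $b_<^{1+s}$. Those with $i>i^*$ sum to at least $b_>^{1+s}$. ∎

**Lemma 9.** Fix the update of $e$ in iteration $t$. For each $j$ in a set of other, previously updated edges of its VN, take a run for $j$ that contains this update. Let $G_j$ be the collision term of the update in that run. Then
$$\sum_jf(y_j)G_j\lesssim\bar\pi_e^t(\bar\chi_e^t)^{s'}.$$
In any run for the dummy edge, the collision term of this update is at most $\bar\pi_e^t(\bar\chi_e^t)^{s'}$.

*Proof.* Let $V_j$ be the value of $\bar u_j$ at the start of the run. Let $P_j\le V_j$ be its decrease from then until just before the update. Then
$$(1-y_j)G_j=\bar\pi_e^tP_j^s,$$
so we may assume that $\bar\pi_e^t>0$.

Neither $e$ nor $j$ is updated in this initial part of the run, and it follows the previous update of $e$, if any. Throughout it, $(1-y_j)\bar u_j=(1-y_e)\bar u_e$, and the two prefactors are constant and positive. Therefore
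$$(1-y_j)P_j\le\bar u_e^{t-1}-\bar u_e^t\le\bar\chi_e^t,\qquad P_j\le V_j\,\frac{\bar u_e^{t-1}-\bar u_e^t}{\bar u_e^{t-1}}.\tag{8}$$
The first inequality proves the claim for the dummy edge.

Order the edges $j$ by the times of their latest updates. Each run begins after the latest update of its edge, so $V_j\le\prod_{l<j}(1-y_l)$. By (4), $\sum_jy_jV_j^a\le1/a$ for $0<a\le1$.

If $\nu=1$, the second inequality in (8) gives $f(y_j)G_j\le\bar\pi\bar\chi^s\,y_jV_j^s$. If $\nu=2$, the first gives
$$f(y_j)G_j=\bar\pi\,y_j(1-y_j)P_j^s\le\bar\pi\bar\chi^{s'}\,y_jV_j^{s-s'}.$$
In both cases, summation over $j$ completes the proof. ∎

## V. The Number of Iterations and the Effect of Layer Orders

### A. Total flux

Let $D_v^t$ be the decrease of $Z(\mathsf z_v)$ during iteration $t$.

**Proposition 1.** Consider an $\varepsilon$-good base graph and a schedule made of blocks of $J$ iterations, with a constant layer order within each block. Then
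$$\sum_{v,t}(D_v^t)^q\lesssim n\varepsilon^\sigma .$$

*Proof.* Put $A_t=\sum_eA_e^t$ and $B_t=\sum_eB_e^t$. Consider the terms $a_j^qf(y_j)$ of Lemma 7 for all updates of iteration $t$. Call a term *fresh* if $j$ is updated later in that iteration, and *late* otherwise. Let $F_t$ and $L_t$ be the two totals, with $L_0=0$. Lemma 7 gives
$$F_t+L_t\le(p^s/s)\,B_t.\tag{9}$$

For $t\ge2$, the decrease $\alpha_j^t$ is the sum of the late decreases of iteration $t-1$ and the fresh decreases of iteration $t$. Throughout this period, $y_j=y_j^{t-1}$. There are two cases.

1. The two iterations use the same order. The updates of this period then form one run for $j$, and we apply Lemma 8. Put $\kappa_t=1$.
2. The orders differ. The late and the fresh updates then form two runs. We separate them by (3), placing the factor $\kappa$ on the late run, and apply Lemma 8 to each. Put $\kappa_t=\kappa$.

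Put $\kappa_1=1$. Multiply by $f(y_j^{t-1})$ and sum over $j$. This bounds $A_t$ by $(1+\eta)^2(F_t+\kappa_tL_{t-1})$ plus a constant times the collision terms, each weighted by $f(y_j)$.

For a given $j$, each update belongs to at most one of the runs used. By Lemmas 9 and 5, the weighted collision terms of all iterations therefore sum to $\lesssim n\varepsilon^\sigma$. Together with Lemmas 6 and 4, this yields
$$B_t\le\frac{(1+\eta)^3}s(F_t+\kappa_tL_{t-1})+R_t,\qquad R_t\ge0,\quad\sum_tR_t\lesssim n\varepsilon^\sigma.\tag{10}$$
Since $p^s/s<1$, inequalities (9) and (10) imply
$$(1-\theta)F_t+L_t\le\theta\kappa_tL_{t-1}+R_t.\tag{11}$$

The product of any $\ell$ consecutive factors $\theta\kappa_t$ is at most $\kappa(\theta\kappa^{1/J})^\ell$, which is summable in $\ell$. Iterating (11) gives $\sum_tL_t\lesssim\sum_tR_t$. The same bound follows for $\sum_tF_t$ from (11), and then for $\sum_tB_t$ from (10).

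Finally, the updates at $v$ in one iteration form a run for the dummy edge. The update of $e$ lowers $Z(\mathsf z_v)$ by $\beta_e^tZ(\mathsf x_e^t)$. By (2) and (6), the $q$th power of this decrease is at most $B_e^t/(1-p)$. Lemmas 8, 9 and 5 give
$$\sum_{v,t}(D_v^t)^q\lesssim\sum_tB_t+\sum_{e,t}\bar\pi_e^t(\bar\chi_e^t)^{s'}\lesssim n\varepsilon^\sigma.\qquad∎$$

### B. Lower bound for arbitrary layer orders

**Theorem 1.** Let $W$ be a BMS channel with capacity in $(0,1)$, and let $\delta>0$. Put $\gamma=1$ if $W$ is a BEC, and otherwise fix any $\gamma\in(0,1/7)$. There is $c_0=c_0(W,\delta,\gamma)>0$ with the following property. Take any $\varepsilon$-good unpunctured base graph and any sequence of $T$ layer orders. If the BER under DE after these $T$ iterations is at most $P_{\rm e}(W)-\delta$, then
$$T\ge c_0\,\varepsilon^{-\gamma}.$$

*Proof.* Repeat each iteration $J$ times. This does not increase the BER, and Proposition 1 applies to the new schedule. Put $D_v=\sum_tD_v^t$. Couple the posterior means $X$ of $W$ and $X'$ of the final $\mathsf z_v$ as in Section II-A. Then $\mathbb E(X'-X)^2=k(\mathsf z_v)-k(W)$, so Lemma 1(a) gives
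$$P_{\rm e}(W)-P_{\rm e}(\mathsf z_v)\le\tfrac12\mathbb E|X'-X|\le\sqrt{D_v/2}.$$
By concavity, $\frac1n\sum_vD_v\ge2\delta^2$. Hölder's inequality over the $nJT$ pairs $(v,t)$ now yields
$$(2\delta^2)^q\le(JT)^{q-1}\,\frac1n\sum_{v,t}(D_v^t)^q\lesssim T^{q-1}\varepsilon^\sigma .$$
On the BEC, $\sigma=q-1=s$, and the claim follows. Otherwise, $\sigma/(q-1)=s^3/(3+4s)$, which exceeds $\gamma$ for $s$ sufficiently close to $1$. ∎

The SPA is optimal on its computation tree. On an $\varepsilon$-good base graph, the bound therefore also holds for symmetric extrinsic message-passing decoders, such as min-sum or the SPA with saturated messages.

**Corollary 1.** Under the assumptions of Theorem 1, the decoder computes $\Omega(\varepsilon^{-\gamma}\log(1/\varepsilon))$ messages per code bit as $\varepsilon\to0$.

*Proof.* A CN of degree $d$ has $\omega_c^1\ge(1-p)^d$. If $\bar d$ is the average CN degree, Lemma 3 and convexity give $m(1-p)^{\bar d}\le3n\varepsilon$. Since $m\ge n(1-C-\varepsilon)$, there are $\Omega(n\log(1/\varepsilon))$ edges, as in [7]. Every edge is updated in every iteration. ∎

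### C. Tightness on the erasure channel

**Proposition 2.** Let $W$ be a BEC, and let $0<\delta<P_{\rm e}(W)$. For all sufficiently small $\varepsilon$, some $\varepsilon$-good base graph reaches BER at most $P_{\rm e}(W)-\delta$ within $O(1/\varepsilon)$ iterations, under flooding and hence under all layer orders.

*Proof.* We use a variant of the heavy-tail/Poisson ensembles of [16]. Put $a=\varepsilon/(2p)<1$, and take the edge degree distributions
$$\lambda(x)=1-(1-x)^a,\qquad\rho(x)=\exp\frac{x-1}{ap}.$$
The number of CNs per VN is $\int_0^1\rho\big/\int_0^1\lambda\le p(1+a)=p+\varepsilon/2$.

Write the VN to CN erasure probability as $pz_t$. Flooding DE gives $z_0=1$ and
$$z_{t+1}=1-\exp(-z_t)\le\frac{z_t}{1+z_t/2}.$$
Thus $z_t\le2/(t+2)$. After $T$ iterations, a CN to VN message is erased with probability at most $z_{T-1}/a$. A bit is therefore erased with probability at most $4p^2/(\varepsilon T)$.

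Both mean node degrees are finite, so large simple graphs with these limiting degree distributions can be chosen to converge locally to the ensemble tree. For any fixed number of iterations, their average DE performance converges to that of the ensemble. A sufficiently large such graph, used as a base graph, is $\varepsilon$-good and has the stated property. ∎

## VI. Conclusion

Under DE for unpunctured, eventually decodable protographs, no predetermined sequence of layer orders avoids a polynomial number of iterations near capacity. On the BEC, the optimal number is $\Theta(1/\varepsilon)$. For a fixed target BER on that channel, joint optimization of the base graph and the orders thus gains at most a constant factor over the best flooding design. This complements the large effect of the order on the error floor found in [4].

We have not proved the exponent $1$ on channels other than the BEC, and we do not claim that $1/7$ is optimal. The loss comes from the comparison between $\Delta Z$ and $\Delta k$ in Lemma 1. Punctured nodes, column layered decoders and the effects of short cycles are not covered.

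## Appendix: Proof of Lemma 1

(a) Jensen's inequality gives $Z^2\le u$. Expanding the square root, we have $Z=1-\sum_{r\ge1}\mu_rM_r$, with $\mu_1=\frac12$ and $0<\mu_r\le\frac12r^{-3/2}$. Hence $\Delta Z=\sum_r\mu_r\Delta M_r$, where $\Delta M_r=M_r(\mathsf a')-M_r(\mathsf a)$.

The functions $x^{2r}$ and $r(2r-1)x^2-x^{2r}$ are convex on $[-1,1]$. The coupling of Section II-A therefore gives
$$0\le\Delta M_r\le\min\{2r^2\Delta k,\ k(\mathsf a')\}.$$
The term $r=1$ proves the lower bound on $\Delta Z$. For the upper bound, we may assume that $\Delta k>0$. Splitting the series at $R=\lceil(k(\mathsf a')/\Delta k)^{1/2}\rceil$ gives
$$\Delta Z\le R^{3/2}\Delta k+R^{-1/2}k(\mathsf a')\le4(\Delta k)^{1/4}k(\mathsf a')^{3/4}.$$

(b) The difference equals $\sum_r\mu_r\Delta M_r\,M_r(\mathsf b)$, and $M_r(\mathsf b)\le k(\mathsf b)$.

(c) Let $U$ and $V$ be independent squared posterior means of $\mathsf a$ and $\mathsf b$. Combining two binary symmetric channels and averaging gives (see also [8, Sec. 3])
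$$u(\mathsf a\circledast\mathsf b)=\mathbb E\,\frac{(1-U)(1-V)}{1-UV},$$
with $0/0=0$. This is at least $u(\mathsf a)u(\mathsf b)$. The identity can be rewritten as $k(\mathsf a\circledast\mathsf b)=\mathbb E\,\Psi(U,V)$, where
$$\Psi(U,V)=V+\sum_{r\ge1}(1-V)^2V^{r-1}U^r.\tag{12}$$
The function $\Psi$ is symmetric and convex in each argument. Applying Jensen's inequality twice gives $k(\mathsf a\circledast\mathsf b)\ge\Psi(k(\mathsf a),k(\mathsf b))$. Superadditivity now follows from
$$\frac{\Psi}{1-\Psi}=\frac U{1-U}+\frac V{1-V}.$$

(d) By (12), the difference equals $\sum_r\Delta M_r\,\mathbb E[(1-V)^2V^{r-1}]$. All terms are nonnegative, and the first is at least $u(\mathsf b)^2\Delta k$. ∎
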